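# Sharp RIC Bounds via $\ell_q$ Minimization for Low-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse vectors and every $0<q\le1$, a fixed bound on a restricted isometry constant (RIC) guarantees exact recovery via $\ell_q$ minimization. We show that for tensors this is true only up to a critical exponent. We consider real tensors of order $d\ge3$ and multilinear rank at most $r$, and global minimizers of the sum of the $q$th powers of the singular values of the $d$ unfoldings. (i) For $t\ge d+1$, we find the best bound on $\delta_{tr}$ that is valid for all ranks and dimensions. It is given by a scalar equation when $q\le2/(d+1)$ and is zero otherwise. For $d=3$, the condition $\delta_{4r}<0.7262\ldots$ is sharp at $q=\frac12$, while no such condition exists for any $q>\frac12$. (ii) For each rank $r\ge2$ and each dimension, we find the best bound on $\delta_r$ up to factors depending only on $d$ and $q$. (iii) For every tree tensor format defined by $N$ unfoldings, the critical exponent is $2/(N+1)$.

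## I. Introduction

Compressed sensing recovers a $k$-sparse vector from underdetermined data $y=\Phi x$, often through the program
$$\min\ \|x\|_q^q\quad\text{s.t.}\quad\Phi x=y,\qquad 0<q\le1.\tag{1}$$
The standard guarantees use the restricted isometry constants of Candès and Tao [2]. For $q=1$ and $t\ge\frac43$, Cai and Zhang [3] proved the sharp condition $\delta_{tk}<\sqrt{1-1/t}$. Zhou, Kong, Luo and Xiu [1] studied how such conditions depend on $q$, and their bounds single out $q=\frac12$ and $q=1$.

For vectors, nothing special happens at $q=\frac12$. Uniform recovery via $\ell_1$ implies uniform recovery via every $\ell_q$ with $q<1$ [4]. The sharp bound on $\delta_{2k}$, proved by Zhang and Li [6] to match the examples of Davies and Gribonval [5], is a smooth function of $q$. It equals $0.857\ldots$ at $q=\frac12$, so the value $\sqrt2/2$ of [1] is not sharp there. This paper shows that $\frac12$ is a true critical exponent for third-order tensors.

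Let $d\ge3$ and $X\in(\mathbb R^n)^{\otimes d}$, with Frobenius norm $\|X\|$. Let $X_{(i)}$ be its $n\times n^{d-1}$ unfolding along mode $i$, with singular values $\sigma_{i1}(X)\ge\sigma_{i2}(X)\ge\cdots$. Put
$$\Sigma_r=\{X:\operatorname{rank}X_{(i)}\le r\text{ for all }i\},\qquad f_i(X)=\sum_j\sigma_{ij}(X)^q.$$
For a linear map $\Phi:(\mathbb R^n)^{\otimes d}\to\mathbb R^m$, the counterpart of (1) is
$$\min\ F_q(X):=\sum_{i=1}^df_i(X)\quad\text{s.t.}\quad\Phi X=y.\tag{2}$$
We say that $\Phi$ *recovers* $\Sigma_r$ if every $M\in\Sigma_r$ is the unique global minimizer of (2) with $y=\Phi M$.

**Definition I.1.** The RIC $\delta_s=\delta_s(\Phi)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|X\|^2\le\|\Phi X\|^2\le(1+\delta)\|X\|^2\qquad\text{for all }X\in\Sigma_{\lceil s\rceil}.$$
For $t\ge1$ and $r\le n$, the *best bounds* of order $tr$ are
$$\delta_t^*(r,n)=\inf\{\delta_{tr}(\Phi):\Phi\text{ does not recover }\Sigma_r\},\qquad\delta_t^*=\inf_{r\le n}\delta_t^*(r,n).$$

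Rauhut, Schneider and Stojanac [9], [10] showed that, for fixed $d$, subgaussian maps have small $\delta_r$ with $m=O(r^d+nr)$, which is the optimal order. Their analysis of hard thresholding needs an extra assumption on the iterates in addition to a small RIC. For $q=1$, program (2) is the sum-of-nuclear-norms model [7]. It requires on the order of $rn^{d-1}$ Gaussian measurements [8], so $\delta_t^*=0$ at $q=1$. Imposing the matrix restricted isometry property on a single unfolding also forces $m\ge rn^{d-1}$. Fan et al. [11] gave error bounds for completion with a different tensor Schatten quasi-norm. We know of no earlier proof that $\delta_t^*>0$ for any $q$.

Our contributions are as follows.

(i) For $t\ge d+1$, we compute $\delta_t^*$ for all $q\in(0,1]$. It is positive up to and including $q=2/(d+1)$ and then jumps to zero.

(ii) For all $2\le r\le n$ and $t\ge1$, we determine $\delta_t^*(r,n)$ up to factors depending on $d,q,t$. At fixed rank, a second transition occurs at $q=2/d$.

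(iii) We determine the critical exponent of every tree format, including tensor trains and hierarchical Tucker tensors.

Section II states the lemmas. Sections III and IV give the results on $\delta_{tr}$ and on $\delta_r$. Section V discusses what remains open, and Section VI contains the proofs.

## II. Key Lemmas

The polytope lemma of [3] writes a vector as an average of sparse vectors. We use a version that also controls the variance. It is the pivotal, or dependent, rounding of [13], [14].

**Lemma II.1.** Let $s$ be an integer, and let $p\in[0,1]^n$ satisfy $\sum_jp_j\le s$. There is a finite martingale that starts at $p$, changes at most two coordinates per step, and ends at some $\xi\in\{0,1\}^n$ with $\sum_j\xi_j\le s$.

The next lemma is a null space inequality. Its right side involves the leading singular values of only one unfolding, which we are free to choose.

**Lemma II.2.** Let $M\in\Sigma_r$ and $F_q(M+H)\le F_q(M)$. Write $\sigma_{ij}=\sigma_{ij}(H)$. For every mode $k$,
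$$\sum_{j>r}\sigma_{kj}^q+\sum_{i\ne k}\sum_{j>2r}\sigma_{ij}^q\le d\,r^{1-q/2}\Big(\sum_{j\le r}\sigma_{kj}^2\Big)^{q/2}.$$

For the next two lemmas, assume $q\le2/(d+1)$ and $t\ge d+1$. Set
$$\gamma=\frac2q-1,\qquad\eta=\frac{d^{\gamma+1}}{(t-1)^\gamma},$$
so that $\eta\le d\le\gamma$. Define $\beta\in(0,1)$ and $\Delta=\Delta(d,q,t)$ by
$$\eta\beta^{\gamma+1}+(\gamma+1)\beta=\gamma,\qquad\Delta=\frac{\beta}{2-q-\beta}.\tag{3}$$
The root is unique because the left side is increasing. We also put
$$\tau=\eta\beta^\gamma,\quad\epsilon=\frac{\beta\tau}\gamma,\quad\lambda=\frac1{\gamma^2},\quad K=\frac{(\gamma+1)\beta^\gamma}{\gamma^2},\quad A=\eta K.$$
Equation (3) gives
$$1-\epsilon=\frac{(\gamma+1)\beta}{\gamma},\quad\frac1\beta-1=\frac{1+\tau}\gamma,\quad A=\frac{\epsilon(1-\epsilon)}{\beta^2},\quad\Delta=\frac{1-\epsilon}{1+\epsilon}.\tag{4}$$

**Lemma II.3.** We have
$$A\le\tfrac12,\qquad\lambda-\epsilon+A\le\tfrac13,\qquad K(5/3)^\gamma\ge\tfrac25,\qquad K(7/3)^\gamma\ge\tfrac97.$$

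Our key inequality bounds the cost of sampling several modes at once by a sum over single modes.

**Lemma II.4.** Let $z_1,\dots,z_d\ge0$ satisfy
$$z_1=\max_iz_i,\qquad z_1+\tfrac23\sum_{i>1}z_i\le1,\tag{5}$$
and put $Z=\sum_iz_i$. Let $S$ be a nonempty subset of $\{i:z_i>0\}$, and let $p_i\in(0,1]$ for $i\in S$. Then
$$\psi_S(p):=\frac{\lambda-\epsilon+(1-\lambda)\sum_{i\in S}(1-p_i)}{\prod_{i\in S}p_i}+A\,\mathbf 1_{\{1\notin S\}}\ \le\ \frac KZ\sum_{i\in S}(z_ip_i)^{-\gamma}.$$

The last lemma holds for all $q\in(0,1]$. It produces a counterexample from any tensor that correlates weakly with $\Sigma_s$.

**Lemma II.5.** Let $r\le\min\{R,n\}$. Suppose that $G\in\Sigma_R$, $\|G\|=1$, and $|\langle G,Y\rangle|\le\theta\|Y\|$ for all $Y\in\Sigma_s$. Then there are $\Phi$, $M\in\Sigma_r$ and $X$ such that
$$\delta_s(\Phi)\le12\,\theta\,(R/r)^{1/q-1/2},\qquad\Phi X=\Phi M,\qquad f_i(X)<f_i(M)\ \text{ for every }i.$$

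## III. Main Results on $\delta_{tr}$ with $t\ge d+1$

**Theorem III.1.** Let $d\ge3$, $0<q\le2/(d+1)$ and $t\ge d+1$. If
$$\delta_{tr}<\Delta(d,q,t),$$
then $\Phi$ recovers $\Sigma_r$. Moreover, if $M\in\Sigma_r$ and $\|y-\Phi M\|\le\zeta$, every global minimizer $X$ of $F_q$ subject to $\|y-\Phi X\|\le\zeta$ satisfies
$$\|X-M\|\le\frac{6\zeta}{\Delta-\delta_{tr}}.$$

Neither the bound nor the range of $q$ can be enlarged.

**Theorem III.2.** For $d\ge3$ and $t\ge d+1$,
$$\delta_t^*=\begin{cases}\Delta(d,q,t),&0<q\le2/(d+1),\\[2pt]0,&2/(d+1)<q\le1.\end{cases}$$
The second line holds for every $t\ge1$.

**Corollary III.3.** Let $d=3$, and let $\beta$ be the positive root of $3\beta^4+4\beta=3$. For $\ell_{1/2}$ minimization, the sharp condition of order $4r$ over all ranks and dimensions is
$$\delta_{4r}<\frac{2\beta}{3-2\beta}=0.7262\ldots.$$
For $q>\frac12$, no condition $\delta_{tr}<c$ with fixed $t$ and $c>0$ is sufficient for all ranks and dimensions.

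| | $t=4$ | $t=5$ | $t=6$ |
|---|---|---|---|
| $d=3,\ q=1/3$ | 0.811 | 0.927 | 0.971 |
| $d=3,\ q=1/2$ | 0.726 | 0.833 | 0.896 |
| $d=3,\ q>1/2$ | 0 | 0 | 0 |
| $d=4,\ q=2/5$ | not covered | 0.742 | 0.842 |
| $d=4,\ q>2/5$ | 0 | 0 | 0 |

*Tab. 1: Values of $\delta_t^*$, rounded down.*

**Remark III.4.** (i) If one formally sets $d=1$ in (3), then $q=1$ gives the bound $\sqrt{1-1/t}$ of [3], and $t=2$ gives the bound of [6].

(ii) Two different obstructions explain the jump. The value $\Delta$ comes from a competitor that spends almost all of its cost in one unfolding. The value zero comes from a generic competitor of rank $xr$ in every mode. At the cost of a unit signal of rank $r$, such a competitor has norm about $x^{1/2-1/q}$. For large $r$, its normalized correlation with $\Sigma_{tr}$ is of order $x^{-d/2}$. The ratio of correlation to norm tends to zero as $x\to\infty$ exactly when $q>2/(d+1)$.

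(iii) Above the critical exponent, our competitors decrease every $f_i$. Weighting the unfoldings differently therefore does not restore a bound.

## IV. Main Results on $\delta_r$

We now fix the rank and the dimension. Define $\Lambda\ge1$ by
$$\Lambda^2=\max_{R\in\{r,\dots,n\}}\ (R/r)^{d-2/q}\min\{R/r,\ r^{d-2}\}.$$

**Theorem IV.1.** Let $d\ge3$, $0<q\le1$ and $t\ge1$. There are $c,C>0$, depending only on $d,q,t$, such that for all $2\le r\le n$,
$$c/\Lambda\le\delta_1^*(r,n)\le\delta_t^*(r,n)\le C/\Lambda.$$

Thus, at a fixed rank $r\ge2$, a bound independent of $n$ exists exactly when $q\le2/d$. For $d=3$ and $n\ge r^2$, the three regimes are
$$\delta_1^*(r,n)\asymp\begin{cases}1,&0<q\le\frac12,\\ r^{1/q-2},&\frac12\le q\le\frac23,\\ r^{1-1/q}\,n^{1/q-3/2},&\frac23\le q\le1.\end{cases}$$

Other tensor formats use other unfoldings [9], [18]. We name a split of the modes by the side $I$ that does not contain mode $d$, and write $X_I$ for the unfolding whose rows are indexed by the modes in $I$. A *tree format* is a family $\mathcal F$ of $N\ge1$ distinct nonempty subsets of $\{1,\dots,d-1\}$, any two of which are nested or disjoint. Define $\Sigma_r$, $f_I$, $F_q$ and $\delta_s$ as before, using the unfoldings $X_I$ with $I\in\mathcal F$.

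**Theorem IV.2.** Consider a tree format with $N$ unfoldings.

(i) If $0<q\le2/(N+1)$, $r\ge2$ and $\delta_r<(3N+4)^{-(N+1)}$, then $\Phi$ recovers $\Sigma_r$.

(ii) If $2/(N+1)<q\le1$, then $\delta_t^*=0$ for every $t\ge1$.

The critical exponent thus depends on the tree only through $N$. It is $1$ for matrices, $2/d$ for tensor trains, $2/(d+1)$ for the Tucker format, and $1/(d-1)$ for binary hierarchical Tucker formats.

## V. Concluding Remarks

For vectors, taking $q<1$ improves the constant in an RIC condition. For tensors, the choice of $q$ decides whether a condition independent of rank and dimension exists at all.

We have not determined the exact value of $\delta_t^*$ at or below the critical exponent when $t<d+1$, or for tree formats other than the Tucker format. Our examples approach $\Delta$ as $r\to\infty$, so the best bound at a fixed rank may be larger. As in [1], all guarantees concern global minimizers, and we do not claim an efficient algorithm for (2).

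## VI. Proofs

We use the higher-order singular value decomposition [12]. If $u_{ij}$ are the left singular vectors of $H_{(i)}$, then
$$H=\sum_{\mathbf j}c_{\mathbf j}u_{\mathbf j},\qquad u_{\mathbf j}=u_{1j_1}\otimes\cdots\otimes u_{dj_d},\qquad\sum_{\mathbf j:\,j_i=j}c_{\mathbf j}^2=\sigma_{ij}(H)^2.\tag{6}$$
Indices with $\sigma_{ij}(H)=0$ are omitted. We also use the concave Mirsky inequality [15], [16]: for $0<q\le1$ and matrices $B,B'$ of equal size,
$$\sum_j|\sigma_j(B)^q-\sigma_j(B')^q|\le\sum_j\sigma_j(B-B')^q.\tag{7}$$

**Proof of Lemma II.1**

While two coordinates $j,k$ are fractional, consider the segment of $[0,1]^n$ through the current point in direction $e_j-e_k$. Move to one of its endpoints, with probabilities that make the mean step zero. This preserves the coordinate sum and makes at least one more coordinate integral.

If one fractional coordinate remains, round it to $0$ or $1$ with mean step zero. The final sum is at most $\lceil\sum_jp_j\rceil\le s$. ∎

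**Proof of Lemma II.2**

Put $X=M+H$ and $b=r^{1-q/2}(\sum_{j\le r}\sigma_{kj}^2)^{q/2}$. Apply (7) to $M_{(k)}$ and $-H_{(k)}$, and then Hölder's inequality:
$$f_k(X)\ge f_k(M)-\sum_{j\le r}\sigma_{kj}^q+\sum_{j>r}\sigma_{kj}^q\ge f_k(M)-b+\sum_{j>r}\sigma_{kj}^q.\tag{8}$$

Let $P_i$ project onto the column space of $M_{(i)}$, and let $\Pi=P_1\otimes\cdots\otimes P_d$. Then $\Pi H\in\Sigma_r$ and
$$\|\Pi H\|^2\le\|P_kH_{(k)}\|^2\le\sum_{j\le r}\sigma_{kj}^2.$$
Hence $f_i(\Pi H)\le b$ for every $i$. The projection $\Pi$ increases no singular value of an unfolding, and $\Pi X=M+\Pi H\in\Sigma_r$. By (7),
$$\sum_{j\le r}\sigma_{ij}(X)^q\ge f_i(M+\Pi H)\ge f_i(M)-b.$$
Weyl's inequality gives $\sigma_{ij}(X)\ge\sigma_{i,j+r}(H)$. Therefore
$$f_i(X)\ge f_i(M)-b+\sum_{j>2r}\sigma_{ij}^q.$$
Add these inequalities for $i\ne k$ to (8), and use $F_q(X)\le F_q(M)$. ∎

**Proof of Lemma II.3**

Recall that $\gamma\ge3$ and $\eta\le\gamma$. Thus $\epsilon\le\beta^{\gamma+1}$. If $\epsilon>\frac16$, then (4) gives the contradiction
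$$\epsilon<\Big(\frac{5\gamma}{6(\gamma+1)}\Big)^{\gamma+1}\le\Big(\frac58\Big)^4<\frac16.$$
The middle step holds because the logarithmic derivative in $\gamma$ is at most $\log\frac56+\frac1{\gamma(\gamma+1)}<0$. Hence $\epsilon\le\frac16$, and
$$A=\frac{\epsilon}{1-\epsilon}\Big(1+\frac1\gamma\Big)^2\le\frac{32}{15}\epsilon<\frac12,\qquad\lambda-\epsilon+A\le\frac19+\frac{17}{90}<\frac13.$$

Next we show $\gamma\beta^\gamma\ge\frac34$. If $\tau\ge\frac34$, this follows from $\gamma\beta^\gamma\ge\tau$. Otherwise (4) gives $\gamma\beta^\gamma\ge\gamma(1+u)^{-\gamma}$, where $u=7/(4\gamma)$. The right side equals $3(12/19)^3>\frac34$ at $\gamma=3$. It is increasing, since its logarithmic derivative is
$$\frac1\gamma-\log(1+u)+\frac u{1+u}\ge\frac1\gamma-\frac{u^2}2>0.$$

Consequently,
$$Kx^\gamma\ge\varphi_x(\gamma):=\frac{3(\gamma+1)}{4\gamma^3}x^\gamma.$$
The derivative $(\log\varphi_x)'=\log x+\frac1{\gamma+1}-\frac3\gamma$ is increasing in $\gamma$. For $x=\frac73$ it is positive at $\gamma=3$, so $\varphi_x\ge\varphi_x(3)=\frac{343}{243}>\frac97$. For $x=\frac53$ it lies in $(-0.04,0)$ at $\gamma=4$ and is positive at $\gamma=5$. Since $\varphi_{5/3}(4)>0.45$, we obtain $\varphi_{5/3}\ge0.45e^{-0.04}>\frac25$. ∎

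**Proof of Lemma II.4**

Let $g$ be the geometric mean of the $p_i$ over $S$, and let $\bar z$ be the arithmetic mean of the $z_i$ over $S$. Put $l=|S\cup\{1\}|$. Since $\bar z\le z_1$, condition (5) gives
$$\bar z\le\frac3{2l+1},\qquad Z\le\frac{3-z_1}2\le\frac{3-\bar z}2.$$
By the arithmetic–geometric mean inequality,
$$\frac KZ\sum_{i\in S}(z_ip_i)^{-\gamma}\ge|S|\,\kappa\,g^{-\gamma},\qquad\kappa:=\frac{2K}{\bar z^\gamma(3-\bar z)}.$$
The function $x^\gamma(3-x)$ increases on $[0,1]$. With Lemma II.3, this gives $\kappa\ge K$ if $l=1$, $\kappa\ge\frac13$ if $l=2$, and $\kappa\ge1$ if $l\ge3$.

It remains to show $g^\gamma\psi_S\le|S|\kappa$. We use $\sum_{i\in S}(1-p_i)\le|S|(1-g)$.

*Case 1: $S=\{1\}$.* Here
$$g^\gamma\psi_S=g^{\gamma-1}\big[1-\epsilon-(1-\lambda)g\big].$$
By (4), this function of $g$ is maximal at $g=\beta$, where it equals $K$.

*Case 2: $S=\{i\}$ with $i\ne1$.* By Lemma II.3,
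$$g^\gamma\psi_S=g^{\gamma-1}\big[(1-\epsilon)(1-g)+(\lambda-\epsilon+A)g\big]\le g^2\big(1-\tfrac23g\big)\le\tfrac13.$$

*Case 3: $S=\{1,i\}$ with $i\ne1$.* We have
$$g^\gamma\psi_S\le g\big[\lambda+2(1-g)\big]\le\tfrac19+\tfrac12<\tfrac23.$$

*Case 4: $l\ge3$.* Since $|S|\le d\le\gamma$,
$$g^\gamma\psi_S\le\lambda+(1-\lambda)|S|(1-g)+Ag.$$
The right side is affine in $g$ and is at most $|S|$ at both $g=0$ and $g=1$. ∎

**Proof of Lemma II.5**

Take $M=r^{-1/2}\sum_{j\le r}e_j^{\otimes d}$, and choose the sign of $G$ so that $\langle G,M\rangle\le0$. Put $b=\frac12(R/r)^{1/2-1/q}$ and $X=bG$. By Hölder's inequality,
$$f_i(X)\le R^{1-q/2}b^q<r^{1-q/2}=f_i(M).$$
The tensor $H=X-M$ satisfies $\|H\|\le2$ and $\langle G,H\rangle\ge b$. Define
$$\Phi Y=Y-\frac{\langle G,Y\rangle}{\langle G,H\rangle}H.$$
Then $\Phi H=0$, and $\|\Phi Y-Y\|\le(2\theta/b)\|Y\|$ on $\Sigma_s$. If $2\theta/b\le1$, it follows that $\delta_s\le6\theta/b$, as claimed. Otherwise use the zero map, whose RIC is $1$. The same proof applies to any tree format. ∎

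**Proof of Theorem III.1**

Put $s=\lceil tr\rceil$. Suppose that $H\ne0$, $\Phi H=0$ and $F_q(M+H)\le F_q(M)$ for some $M\in\Sigma_r$. After dividing $\Phi$ by $\sqrt{1+\delta_{tr}}$, we have
$$L\|Y\|^2\le\|\Phi Y\|^2\le\|Y\|^2\quad(Y\in\Sigma_s),\qquad L=\frac{1-\delta_{tr}}{1+\delta_{tr}}>\epsilon.\tag{9}$$
As in [3], we test (9) on combinations of a fixed head and a random tail. Expand $H$ as in (6), and write $\sigma_{ij}=\sigma_{ij}(H)$.

*Step 1: sampling probabilities.* If $\operatorname{rank}H_{(i)}\le s$, put $\alpha_i=0$ and $p_{ij}=1$ for all retained $j$. Otherwise put
$$p_{ij}=1\quad(j\le r),\qquad p_{ij}=\min\{1,(\sigma_{ij}/\alpha_i)^q\}\quad(j>r),$$
where $\alpha_i>0$ is chosen by continuity so that $\sum_{j>r}p_{ij}=(t-1)r$. In both cases $\sum_jp_{ij}\le s$.

By (9), $H\notin\Sigma_s$, so some $\alpha_i$ is positive. Relabel the modes so that $\alpha_1$ is largest. Scale $H$, and with it the $\alpha_i$, so that $\sum_{j\le r}\sigma_{1j}^2=1$. Define
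$$z_i=(t-1)r^{q/2}\alpha_i^q/d.$$
Since $\sigma_{ij}^q\ge\alpha_i^qp_{ij}$ for $j>r$,
$$\sum_{j>r}\sigma_{1j}^q\ge(t-1)r\alpha_1^q,\qquad\sum_{j>2r}\sigma_{ij}^q\ge(t-2)r\alpha_i^q.$$
We have $(t-2)/(t-1)\ge\frac23$ because $t\ge4$. Hence Lemma II.2 with $k=1$ gives (5).

When $p_{ij}<1$, we have $\sigma_{ij}^2=\alpha_i^2p_{ij}^{\gamma+1}$. By (6),
$$\sum_{\mathbf j:\,p_{ij_i}<1}c_{\mathbf j}^2\,p_{ij_i}^{-\gamma}=\alpha_i^2\sum_{j:\,p_{ij}<1}p_{ij}\le\alpha_i^2(t-1)r=\eta z_i^{\gamma+1}.\tag{10}$$

*Step 2: the random tail.* Let $S(\mathbf j)=\{i:p_{ij_i}<1\}$, and let $\sum'$ denote summation over the $\mathbf j$ with $S(\mathbf j)\ne\emptyset$. Apply Lemma II.1 independently in each mode to obtain $\xi_1,\dots,\xi_d$. Put
$$H_0=\sum_{S(\mathbf j)=\emptyset}c_{\mathbf j}u_{\mathbf j},\qquad T={\sum}'c_{\mathbf j}u_{\mathbf j}\prod_{i=1}^d\frac{\xi_{ij_i}}{p_{ij_i}}.$$
Then $\mathbb ET=H-H_0$ and $T\perp H_0$. An index with $p_{ij}=1$ is always selected, so $\mu H_0+T\in\Sigma_s$ for every real $\mu$.

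The coefficients with $j_1\le r$ have total squared mass $1$ and satisfy $1\notin S(\mathbf j)$. Thus
$$h:=\|H_0\|^2\ge1-{\sum}'c_{\mathbf j}^2\mathbf 1_{\{1\notin S(\mathbf j)\}},\qquad B:=\mathbb E\|T\|^2={\sum}'\frac{c_{\mathbf j}^2}{\prod_ip_{ij_i}}.\tag{11}$$

*Step 3: the variance.* Let $V=\mathbb E\|\Phi T-\mathbb E\Phi T\|^2$. Write $\operatorname{Var}_i$ for the corresponding variance over $\xi_i$ with the other modes fixed.

The tensor $T$ is linear in $\xi_i$, so the martingale of Lemma II.1 induces a tensor-valued martingale. Each increment $D$ uses at most two indices in mode $i$ and at most $s$ indices in every other mode. Hence $D\in\Sigma_s$. Orthogonality of martingale increments and (9) give
$$\operatorname{Var}_i(\Phi T)=\sum_D\mathbb E_i\|\Phi D\|^2\le\sum_D\mathbb E_i\|D\|^2=\operatorname{Var}_i(T).$$
The Efron–Stein inequality [17], applied to each coordinate, states that $V\le\sum_i\mathbb E\operatorname{Var}_i(\Phi T)$. Therefore
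$$V\le{\sum}'c_{\mathbf j}^2\,\frac{\sum_i(1-p_{ij_i})}{\prod_ip_{ij_i}}.\tag{12}$$

*Step 4: the contradiction.* Let $a=\|\Phi H_0\|^2$. Since $\mathbb E\Phi T=-\Phi H_0$,
$$\mathbb E\|\Phi(\mu H_0+T)\|^2=(\mu-1)^2a+V.$$
Use the lower bound in (9) with $\mu=1/\beta$ and the upper bound with $\mu=-\tau$. By (4),
$$\epsilon(h/\beta^2+B)<\lambda(1+\tau)^2a+V,\qquad(1+\tau)^2a+V\le\tau^2h+B.$$
Eliminating $a$ and using $\lambda\tau^2=\epsilon^2/\beta^2$ yields
$$Ah<(\lambda-\epsilon)B+(1-\lambda)V.$$
Insert (11) and (12), and then apply Lemma II.4 and (10):
$$A<{\sum}'c_{\mathbf j}^2\,\psi_{S(\mathbf j)}\big((p_{ij_i})_i\big)\le\frac KZ\sum_{i:\,z_i>0}z_i^{-\gamma}\,\eta z_i^{\gamma+1}=K\eta=A.$$
This contradiction proves exact recovery.

*Step 5: noise.* Return to the original $\Phi$, and let $H=X-M\ne0$. Then $F_q(M+H)\le F_q(M)$ and $\|\Phi H\|\le2\zeta$. Let $Q$ be the orthogonal projection onto $H^\perp$. The map $\Phi Q$ annihilates $H$, so $\delta_{tr}(\Phi Q)\ge\Delta$ by Steps 1–4. The operator norm of $\Phi-\Phi Q$ is $\|\Phi H\|/\|H\|$. It follows that
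$$\frac{\|\Phi H\|}{\|H\|}\ge\min\Big\{\sqrt{1+\Delta}-\sqrt{1+\delta_{tr}},\ \sqrt{1-\delta_{tr}}-\sqrt{1-\Delta}\Big\}\ge\frac{\Delta-\delta_{tr}}3.$$
This gives the error bound. ∎

**Proof of Theorem III.2**

Let $q\le2/(d+1)$. Theorem III.1 gives $\delta_t^*\ge\Delta$. For the reverse inequality we use a map with one-dimensional kernel, following [5].

Put $\rho=(t-1)/\beta>d$, and fix $0<b<(d/\rho)^{1/q}<1$. For large $r$, let $R=\lfloor\rho r\rfloor$, $k=\lceil\sqrt R\rceil$ and $n=r+R$. Choose distinct pairs $(v_j,w_j)\in\{1,\dots,k\}^2$ for $j\le R$. Set
$$M=\sum_{j\le r}e_j^{\otimes d},\qquad X=b\sum_{j\le R}e_{r+j}\otimes e_{r+v_j}\otimes e_{r+w_j}\otimes e_{r+1}^{\otimes(d-3)}.$$
The first unfolding of $X$ has $R$ singular values equal to $b$, and the other unfoldings have rank at most $k$. For large $r$,
$$F_q(X)\le Rb^q+(d-1)k^{1-q/2}(Rb^2)^{q/2}=\rho b^qr+o(r)<dr=F_q(M).$$

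Let $H=X-M$ and $s=\lceil tr\rceil$. The singular values of $H_{(1)}$ are $1$, repeated $r$ times, and $b$, repeated $R$ times. Hence
$$\langle H,Y\rangle^2\le\big(r+(s-r)b^2\big)\|Y\|^2\qquad(Y\in\Sigma_s).$$
On $\Sigma_s$, the orthogonal projection $Q$ onto $H^\perp$ therefore satisfies
$$\epsilon'\|Y\|^2\le\|QY\|^2\le\|Y\|^2,\qquad\epsilon'=\frac{(R-s+r)b^2}{r+Rb^2}.$$
The map $\Phi=\sqrt{2/(1+\epsilon')}\,Q$ does not recover $M$, and $\delta_{tr}(\Phi)\le(1-\epsilon')/(1+\epsilon')$.

Let $r\to\infty$ and then $b\to(d/\rho)^{1/q}$. Then $\rho b^2\to\tau$, and (4) gives $\epsilon'\to(1-\beta)\tau/(1+\tau)=\epsilon$. Thus $\delta_t^*\le\Delta$.

For $q>2/(d+1)$, apply Theorem IV.1 with $n=r^{d-1}$. In this case $\Lambda^2\ge r^{(d-2)(d+1-2/q)}\to\infty$. ∎

For the remaining lower bounds, let $r\ge2$, put $k=\lfloor r/2\rfloor\ge r/3$, and define the norm
$$\|Y\|_{[k]}=\inf\Big\{\sum_l\|Y_l\|:Y=\sum_lY_l,\ Y_l\in\Sigma_k\Big\}.$$
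Sums and differences of two elements of $\Sigma_k$ lie in $\Sigma_r$. Polarization and bilinearity therefore give, in every format,
$$|\langle\Phi Y,\Phi Y'\rangle-\langle Y,Y'\rangle|\le\delta_r\|Y\|_{[k]}\|Y'\|_{[k]}.\tag{13}$$

**Proof of Theorem IV.1**

Here $C$ depends only on $d,q,t$ and may change from line to line. Put
$$w(R)=(R/r)^{d-1}\min\{R/r,\,r^{d-2}\},$$
so that $\Lambda^2=\max_R(R/r)^{1-2/q}w(R)$. The middle inequality of the theorem follows from $\delta_r\le\delta_{tr}$.

*Lower bound.* Let $Y\in\Sigma_R$ with $R\ge r$. Its coefficient array in (6) splits into $\lceil R/k\rceil^d$ orthogonal blocks in $\Sigma_k$. Alternatively, fix the last $d-2$ indices and split the singular value decomposition of each resulting matrix into groups of $k$ terms. This gives $R^{d-2}\lceil R/k\rceil$ orthogonal pieces in $\Sigma_k$. By Cauchy–Schwarz,
$$\|Y\|_{[k]}\le C\sqrt{w(R)}\,\|Y\|.\tag{14}$$

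Suppose that recovery fails. Rescaling $M$ and $H$ together, we obtain a unit tensor $H$ with $\Phi H=0$ to which Lemma II.2 applies. In particular, $f_i(H)\le(d+1)r^{1-q/2}$ for every $i$.

Let $R_l=2^lr$, and let $H^l$ be the part of (6) with all indices at most $R_l$. Since the singular values decrease,
$$\|H^{l+1}-H^l\|\le\sqrt{R_l}\sum_i\sigma_{i,R_l}(H),\qquad\sum_{l\ge0}R_l\,\sigma_{i,R_l}(H)^q\le2f_i(H).$$
As $q\le1$, these inequalities imply
$$\sum_{l\ge0}2^{l(1/q-1/2)}\|H^{l+1}-H^l\|\le r^{1/2-1/q}\sum_i\big(2f_i(H)\big)^{1/q}\le C.\tag{15}$$
Apply (14) to $H^0$, and to each difference with $R=\min\{R_{l+1},n\}$. By (15), $\|H\|_{[k]}\le C\Lambda$.

Inequality (15) also gives $\|H-H^l\|\le C2^{-l/2}$. So for some $l$ depending only on $d$ and $q$, we have $\langle H^l,H\rangle\ge\frac12$ and $\|H^l\|_{[k]}\le C$. Now (13) yields $\frac12\le C\Lambda\delta_r$.

*Upper bound.* Let $R$ attain the maximum defining $\Lambda$, and put $s=\lceil tr\rceil$. By [10], for $0<u<1$ the unit tensors of multilinear rank at most $s$ in $(\mathbb R^R)^{\otimes d}$ have a $u$-net of size at most $(3(d+1)/u)^{s^d+dRs}$. By Dudley's entropy bound, a standard Gaussian tensor has expected supremum at most $C\sqrt{r^d+rR}$ over this set. With probability at least $\frac34$, its norm is at least an absolute constant times $R^{d/2}$.

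Markov's inequality now provides a unit tensor $G$ with
$$|\langle G,Y\rangle|\le C\sqrt{\frac{r^d+rR}{R^d}}\,\|Y\|\le\frac{C\|Y\|}{\sqrt{w(R)}}\qquad(Y\in\Sigma_s).$$
This remains true when $G$ is padded with zeros to dimension $n$, since restricting $Y$ to a block increases neither its ranks nor its norm. Lemma II.5 gives $\delta_t^*(r,n)\le C/\Lambda$. ∎

**Proof of Theorem IV.2**

*(i)* Suppose that recovery fails, and rescale so that the resulting kernel element $H$ has norm $1$. Summing the first inequality of (8) over all unfoldings gives $f_I(H)\le(N+1)r^{1-q/2}$ for each $I\in\mathcal F$.

Divide an ordered eigenbasis of $H_IH_I^\top$ into consecutive blocks of size $k$. Let $P_{I,l}$ project onto block $l$, acting as the identity on modes outside $I$. Put $\pi_I(l)=\|P_{I,l}H\|^2\le1$. Comparing each block with its predecessor, as in [1], gives
$$\sum_l\pi_I(l)^{1/(N+1)}\le\sum_l\pi_I(l)^{q/2}\le1+k^{q/2-1}f_I(H)\le3N+4.\tag{16}$$

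List $\mathcal F$ as $I_1,\dots,I_N$ by nonincreasing size, which is the root-to-leaves order of [18]. Put
$$H^{\mathbf l}=P_{I_N,l_N}\cdots P_{I_1,l_1}H,\qquad\pi(\mathbf l)=\|H^{\mathbf l}\|^2.$$
Then $H=\sum_{\mathbf l}H^{\mathbf l}$. Each set after $I_a$ is contained in $I_a$ or disjoint from it. Its projection multiplies the $I_a$-unfolding on the left or on the right, and cannot increase its rank. Thus $H^{\mathbf l}\in\Sigma_k$.

We claim that the marginals of $\pi$ are the $\pi_{I_a}$. Regard $H$ as a column vector, and set
$$W_0=HH^\top,\qquad W_a=\sum_lP_{I_a,l}W_{a-1}P_{I_a,l}.$$
We show by induction that, for $b\ge a$, the partial trace of $W_{a-1}$ onto the modes $I_b$ equals $H_{I_b}H_{I_b}^\top$. Step $a$ preserves the partial trace onto $I_a$, because that matrix commutes with the projections. It therefore preserves the partial traces onto subsets of $I_a$. It also preserves those onto sets disjoint from $I_a$, because $\sum_lP_{I_a,l}^2=\mathrm{Id}$. The $a$th marginal is thus $\operatorname{tr}(P_{I_a,l}W_{a-1})=\pi_{I_a}(l)$, as claimed.

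Put $v_a=\pi_{I_a}^{1/(N+1)}$, and sum over the support of $\pi$. Cauchy–Schwarz, the arithmetic–geometric mean inequality and (16) give
$$\begin{aligned}\|H\|_{[k]}^2&\le\Big(\sum_{\mathbf l}\prod_av_a(l_a)\Big)\Big(\sum_{\mathbf l}\frac{\pi(\mathbf l)}{\prod_av_a(l_a)}\Big)\\&\le(3N+4)^N\cdot\frac1N\sum_a\sum_l\frac{\pi_{I_a}(l)}{v_a(l)^N}\le(3N+4)^{N+1}.\end{aligned}$$
By (13), $1\le\delta_r(3N+4)^{N+1}$. This contradicts the hypothesis.

*(ii)* Fix an integer $x\ge2$. Put $s=\lceil tr\rceil$, $R=xs$ and $n=R^3$, and let $r\to\infty$. We construct a unit tensor $G\in\Sigma_R$ such that
$$\langle G,Y\rangle^2\le\big(x^{-N}+o(1)\big)\|Y\|^2\qquad\text{uniformly for }Y\in\Sigma_s.\tag{17}$$

Add the root $\{1,\dots,d\}$ to $\mathcal F$. The *children* of a node are the maximal nodes strictly inside it, and its *own modes* are those belonging to no child. Let $R_I=R$ for $I\in\mathcal F$, and $R_I=1$ at the root.

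For each node $I$, form the tensor product of one copy of $\mathbb R^R$ per child and one copy of $\mathbb R^n$ per own mode. Call its dimension $D_I$. A node without own modes has at least two children, and the root owns mode $d$. Hence $D_IR_I\ge R^3$ and $D_I>R_I$.

Let $V_I$ be a uniformly random isometry from $\mathbb R^{R_I}$ into this space, and write $\overline{\operatorname{tr}}$ for the trace divided by the dimension. Let $B$ and $B_J$, with $J$ ranging over the children, be symmetric matrices between $0$ and $\mathrm{Id}$. The quantity
$$\overline{\operatorname{tr}}\Big(BV_I^\top\Big(\bigotimes_JB_J\otimes\mathrm{Id}\Big)V_I\Big)\tag{18}$$
has mean $\overline{\operatorname{tr}}B\prod_J\overline{\operatorname{tr}}B_J$. It is $2R_I^{-1/2}$-Lipschitz in $V_I$ for the Frobenius norm.

An $L$-Lipschitz function on $SO(D)$ deviates from its mean by more than $u$ with probability at most $2e^{-cDu^2/L^2}$, where $c>0$ is absolute [19]. For (18), this probability is at most $2e^{-cR^3u^2/4}$. Each of the matrices $B,B_J$ ranges over a set with an operator-norm $u$-net of size at most $(3/u)^{R^2}$. Take $u=R^{-1/4}$. A union bound then lets us fix all the $V_I$ so that (18) is uniformly within $o(1)$ of its mean.

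Define isometries recursively by
$$U_I=\Big(\bigotimes_JU_J\otimes\mathrm{Id}\Big)V_I.$$
The isometry at the root is a unit tensor $G$. The columns of $G_I$ lie in the range of $U_I$, so $G\in\Sigma_R$.

Let $0\ne Y\in\Sigma_s$. Let $Q_I$ project onto the column space of $Y_I$, or onto $Y$ itself at the root. Then $Q_I\preceq\bigotimes_JQ_J\otimes\mathrm{Id}$. The matrix $B_I=U_I^\top Q_IU_I$ lies between $0$ and $\mathrm{Id}$ and has rank at most $s$. Taking $B$ in (18) to be the projection onto its range gives
$$\overline{\operatorname{tr}}B_I\le x^{-1}\prod_J\overline{\operatorname{tr}}B_J+o(1)\qquad(I\in\mathcal F).$$
At the root, $B_I=\langle G,Y\rangle^2/\|Y\|^2$, and the same inequality holds without the factor $x^{-1}$. Induction over the tree proves (17).

For large $r$, Lemma II.5 now gives a map that does not recover $\Sigma_r$ and satisfies
$$\delta_{tr}\le24\,(t+1)^{1/q-1/2}\,x^{1/q-(N+1)/2}.$$
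When $q>2/(N+1)$, the right side tends to zero as $x\to\infty$. ∎
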